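# Near-Optimal Design of Experiments via Shifted Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Allen-Zhu, Li, Singh and Wang (2017) on selecting $k$ out of $n$ design points of dimension $p$. The proof exchanges one point at a time so as to increase a shifted determinant. It uses the rank-one update formula for determinants and one averaging step, and needs neither a regret bound nor interlacing polynomials. It yields the approximation ratio $(1-\sqrt{p/k})^{-2}$ for every regular optimality criterion and every $k>p$, with or without replacement. All three parts of the original theorem follow from this bound by substitution.

## 1. Introduction

In the linear regression model $y=X\beta_0+w$, each row of $X\in\mathbb R^{n\times p}$ describes a possible experiment. Suppose that only $k$ experiments can be run. The quality of a choice $S$ is measured by $f(X_S^\top X_S)$, where $X_S$ consists of the chosen rows and $f$ is an *optimality criterion*. The best achievable value is

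$$\mathrm{OPT}_b(k)=\min_{S\in\mathcal S_b(n,k)} f(X_S^\top X_S),$$

where $b$ specifies one of two settings.

1. **With replacement:** $\mathcal S_1(n,k)$ consists of the multisets of at most $k$ elements of $[n]$.
2. **Without replacement:** $\mathcal S_2(n,k)$ consists of the subsets of $[n]$ with at most $k$ elements.

Allen-Zhu et al. (2017, Theorem 1.1) showed that this problem can be approximated in polynomial time once $k$ is linear in $p$. We prove their theorem in the following stronger form. As in their paper, the running time includes one call to a solver for a convex relaxation (Sec. 2).

**Theorem 1.1.** *Let $b\in\{1,2\}$ and $n>k>p$, and let $f$ be regular (Definition 2.1). Given $X\in\mathbb R^{n\times p}$ of full column rank, a polynomial-time algorithm finds $\hat S\in\mathcal S_b(n,k)$ with*

$$f(X_{\hat S}^\top X_{\hat S})\le\Big(1-\sqrt{p/k}\Big)^{-2}\,\mathrm{OPT}_b(k). \tag{1}$$

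*In particular:*

1. *If $b=1$, $\varepsilon\in(0,1)$ and $k\ge16p/\varepsilon^2$, then $f(X_{\hat S}^\top X_{\hat S})\le(1+\varepsilon)\,\mathrm{OPT}_1(k)$.*
2. *If $b=2$, $\xi>1$ and $k\ge\xi p$, then $f(X_{\hat S}^\top X_{\hat S})\le C_1(\xi)\,\mathrm{OPT}_2(k)$, where $C_1(\xi)=(1-\xi^{-1/2})^{-2}$. For $\xi\ge4$ this constant is at most $4$.*
3. *If $b=2$, $\varepsilon\in(0,1/2)$, $k\ge4(1+7\varepsilon)r$ and $r\ge p/\varepsilon^2$, then $f(X_{\hat S}^\top X_{\hat S})\le(1+\varepsilon)\,\mathrm{OPT}_2(r)$.*

The theorem compares with the original as follows.

- The original has $32$ in place of $16$ in part 1. In part 2 it requires $\xi>2$ and has $32$ in place of $4$. Part 3 is unchanged.
- The original treats the three parts by separate analyses. Here one algorithm and one choice of parameters cover them all.
- Our bound on the cost of rounding is larger: $\tilde O(nk^2p^2)$ arithmetic operations, against $\tilde O(nkp^2)$.

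The idea of the proof is to whiten the design points and then increase

$$e^{\alpha t}\det(X_S^\top X_S-tI)$$

over both the set $S$ and the shift $t<\lambda_{\min}(X_S^\top X_S)$. Optimality in $t$ fixes the weighted sum of the leverage scores of all points. If no exchange helps, the points in $S$ must carry a large total score. That total equals $p+\alpha t$, so $t$ is large, and hence so is the least eigenvalue.

### 1.1. Notations

Let $x_1,\dots,x_n\in\mathbb R^p$ be the rows of $X$, and put $A_S=X_S^\top X_S=\sum_{i\in S}x_ix_i^\top$. The set of positive definite $p\times p$ matrices is $\mathbb S_p^+$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite, and $A\succ B$ that it is positive definite. The least eigenvalue of $A$ is $\lambda_{\min}(A)$. The notation $\tilde O$ hides factors of $\log n$.

### 1.2. Related work

*Table 1. Proofs of Theorem 1.1 and of related rounding bounds.*

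| Proof | Scope | Ingredients after whitening |
|---|---|---|
| Allen-Zhu et al. (2017) | Parts 1–3, original constants | Imported regret bound, two averaging lemmas, three parameter analyses, separate treatment of large weights |
| Allen-Zhu et al. (2021) | Both settings, $k\ge45p$ | Rank-two regret bound, Bregman divergence estimate, averaging for insertions and deletions |
| Lau, Wang & Zhou (2025) | With replacement only | Interlacing families, expected characteristic polynomials, root barriers |
| Kozyrev & Osinsky (2025) | Without replacement, uniform weights only | Moving lower barrier, comparison of barrier sequences |
| This paper | Both settings, all $k>p$ | Rank-one determinant updates, one averaging step |

The relaxation, the whitening step and the reduction to a least eigenvalue are taken from Allen-Zhu et al. (2017). Their eigenvalue bound rests on a regret theorem of Allen-Zhu, Liao & Orecchia (2015). Their journal version (Allen-Zhu et al., 2021) rounds by exchanges and obtains the ratio $1+\varepsilon$ without replacement for $k=\Omega(p/\varepsilon^2)$. Its stated constants do not recover those of the conference theorem.

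Exchanging points to increase a determinant goes back to Fedorov (1972). Madan et al. (2019) and Lau & Zhou (2022) analysed this method for D-optimality. Lau and Zhou average exchanges against a fractional solution, and Lemma 3.2 below is an argument of that kind. They also apply local search to a smoothed least eigenvalue obtained from the regret framework. Their paper and Allen-Zhu et al. (2021) are the closest to ours in method.

The function $\operatorname{tr}(A-tI)^{-1}$ is the lower barrier of Batson, Spielman & Srivastava (2012). The shift at which it takes a prescribed value is the soft minimum used by Marcus, Spielman & Srivastava (2022) and by Lau, Wang & Zhou (2025). The logarithm of our objective is the standard log-determinant barrier objective for the program $\max\{t:A\succeq tI\}$ (Nesterov & Nemirovskii, 1994).

Our contribution is to use this objective for the exchanges. In the regret and barrier proofs, the effect of a point is a ratio involving both $(A-tI)^{-1}$ and $(A-tI)^{-2}$, and the movement of $t$ must be accounted for. With a determinant, each point has a single score. Moreover, $t$ is chosen by maximization, so updating it can only help.

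## 2. Regular criteria and continuous relaxation

**Definition 2.1** (Allen-Zhu et al., 2017). *A criterion $f:\mathbb S_p^+\to\mathbb R$ is* regular *if:*

1. *it is convex, or orders matrices in the same way as some convex function;*
2. *$A\succeq B$ implies $f(A)\le f(B)$;*
3. *$f(cA)=f(A)/c$ for all $c>0$.*

The A-, D-, T-, E-, V- and G-criteria are examples. Properties 2 and 3 give $f(A)/2=f(2A)\le f(A)$, so $f\ge0$. We set $f=+\infty$ on singular matrices.

Replacing each row of $X$ by $k$ copies, with $f$ unchanged, turns the case $b=1$ into the case $b=2$. We therefore assume $b=2$ and write $\mathrm{OPT}=\mathrm{OPT}_2(k)$. The continuous relaxation is

$$\text{minimize } f(\Sigma_\pi)\quad\text{subject to}\quad \pi\in[0,1]^n,\ \ \sum_i\pi_i\le k,\qquad\text{where }\Sigma_\pi=\sum_{i=1}^n\pi_ix_ix_i^\top. \tag{2}$$

Indicator vectors of sets in $\mathcal S_2(n,k)$ are feasible, so the value of (2) is at most $\mathrm{OPT}$. The original theorem takes this convex program to be solvable in polynomial time, and so do we. We need only relative accuracy $1/(k+1)$, and we access $f$ in no other way.

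**Fact 2.1.** *One can find in polynomial time a feasible $\pi$ with $f(\Sigma_\pi)\le(1+2/k)\,\mathrm{OPT}$ and $\pi_i\ge1/(2n)$ for all $i$.*

*Proof.* Take a feasible $\pi^\circ$ of value at most $\frac{k+2}{k+1}\mathrm{OPT}$, and set $\pi_i=\frac{k}{k+1}(\pi_i^\circ+\frac1n)$. Then $\sum_i\pi_i\le k$, and $\frac1{2n}\le\pi_i\le1$ because $n>k$. Since $\Sigma_\pi\succeq\frac k{k+1}\Sigma_{\pi^\circ}$, the value of $\pi$ is at most $\frac{k+2}{k}\mathrm{OPT}$. □

The lower bound on the weights will be used only for the running time.

## 3. Sparsification via shifted determinants

Fix $\pi$ from Fact 2.1, and set

$$\delta=\sqrt{p/k}\in(0,1),\qquad \alpha=\frac{k\delta}{1-\delta}.$$

By Fact 2.1 and properties 2 and 3 of $f$, Eq. (1) holds for any set $S$ of size $k$ such that

$$A_S\succeq(1+2/k)(1-\delta)^2\,\Sigma_\pi. \tag{3}$$

### 3.1. The whitening trick

The matrix $\Sigma_\pi$ is positive definite, and (3) is invariant under the substitution $x_i\mapsto\Sigma_\pi^{-1/2}x_i$. We may thus assume that

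$$\sum_{i=1}^n\pi_ix_ix_i^\top=I.$$

Now (3) is a lower bound on $\lambda_{\min}(A_S)$.

### 3.2. Smallest eigenvalue from a shifted determinant

For a set $S\subseteq[n]$ of size $k$, define

$$\Psi(S)=\max_{t<\lambda_{\min}(A_S)}e^{\alpha t}\det(A_S-tI).$$

Negative $t$ is allowed, so $A_S$ may be singular. The function being maximized is positive and tends to $0$ at both ends of the interval. Its logarithmic derivative $\alpha-\operatorname{tr}(A_S-tI)^{-1}$ is strictly decreasing. Hence there is a unique maximizer $t_S$, and

$$M:=A_S-t_SI\succ0\qquad\text{satisfies}\qquad\operatorname{tr}M^{-1}=\alpha.$$

Define the *score* of each point $\ell\in[n]$, and the mean score of $S$, by

$$a_\ell=x_\ell^\top M^{-1}x_\ell\ge0,\qquad \bar a=\frac1k\sum_{\ell\in S}a_\ell.$$

Since $\sum_\ell\pi_\ell a_\ell=\operatorname{tr}M^{-1}$ and $k\bar a=\operatorname{tr}\big(M^{-1}(M+t_SI)\big)$, we have

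$$\sum_{\ell=1}^n\pi_\ell a_\ell=\alpha,\qquad k\bar a=p+\alpha t_S. \tag{4}$$

A large mean score therefore certifies a large least eigenvalue.

**Lemma 3.1.** *We have $M\succeq I/\alpha$ and $\lambda_{\min}(A_S)\ge(k\bar a-p+1)/\alpha$.*

*Proof.* Each eigenvalue of $M^{-1}$ is at most the trace $\alpha$. Thus $M\succeq I/\alpha$, that is, $\lambda_{\min}(A_S)\ge t_S+1/\alpha$. Substitute the value of $t_S$ from (4). □

### 3.3. Proof of Theorem 1.1

If the mean score is small, one exchange increases $\Psi$.

**Lemma 3.2.** *Suppose $\bar a<\delta$. Let $i$ have the lowest score in $S$, let $j$ have the highest score outside $S$, and put $S'=(S\setminus\{i\})\cup\{j\}$. Then*

$$\Psi(S')\ge(1+\delta-\bar a)\,\Psi(S).$$

*Proof.* Since $a_i\le\bar a<\delta<1$, the matrix $N=M-x_ix_i^\top$ is positive definite, with $\det N=(1-a_i)\det M$ and $N^{-1}\succeq M^{-1}$. So $A_{S'}-t_SI=N+x_jx_j^\top\succ0$, and $t_S$ is an admissible shift for $S'$. Using this shift gives

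$$\frac{\Psi(S')}{\Psi(S)}\ge\frac{\det(N+x_jx_j^\top)}{\det M}=(1-a_i)(1+x_j^\top N^{-1}x_j)\ge(1-a_i)(1+a_j). \tag{5}$$

The right side is $1+g$, where $g=(1-a_i)a_j-a_i$. It remains to show that $g\ge\delta-\bar a$.

Consider the numbers $(1-a_i)a_\ell-a_i$. For $\ell\notin S$ they are at most $g$, by the choice of $j$. For $\ell\in S$ they are at most $a_\ell-a_i$, which is nonnegative by the choice of $i$. Sum them with the weights $\pi_\ell$. Using (4) and $\sum_\ell\pi_\ell\le k$ on the left, and $\pi_\ell\le1$ on the right, we get

$$(1-a_i)\alpha-ka_i\ \le\ \sum_{\ell=1}^n\pi_\ell\big[(1-a_i)a_\ell-a_i\big]\ \le\ g\sum_{\ell\notin S}\pi_\ell+k\bar a-ka_i.$$

Since $(1-a_i)\alpha\ge(1-\delta)\alpha=k\delta$, it follows that

$$g\sum_{\ell\notin S}\pi_\ell\ge k(\delta-\bar a)>0.$$

The sum on the left lies in $[0,k]$, so $g\ge\delta-\bar a$. □

The algorithm starts from any set of size $k$ and makes this exchange as long as $\bar a<\delta-\frac1{2k}$.

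*Proof of Eq. (1).* When the algorithm stops, $k\bar a\ge k\delta-\frac12$. Lemma 3.1 and $p=k\delta^2$ give

$$\lambda_{\min}(A_S)\ge\frac{k\delta(1-\delta)+\frac12}{\alpha}=(1-\delta)^2\Big(1+\frac1{2k\delta(1-\delta)}\Big)\ge(1-\delta)^2\Big(1+\frac2k\Big).$$

This is (3), which implies (1).

We next bound the number of exchanges. At any set where the algorithm does not stop, $0\le\bar a<1$, so (4) gives $-p\le\alpha t_S\le k-p$. Also $A_S\preceq2nI$, because every weight is at least $1/(2n)$. With Lemma 3.1, these bounds give $I\preceq\alpha M\preceq(2n\alpha+p)I$. Hence

$$e^{-p}\le\alpha^p\,\Psi(S)\le e^{k-p}(2n\alpha+p)^p.$$

By Lemma 3.2, each exchange multiplies $\Psi$ by at least $1+\frac1{2k}$. Since $\alpha\le2k/(1-\delta^2)\le2k^2$, there are $O(k^2+kp\log n)$ exchanges. Each takes $O(np^2)$ arithmetic operations and a bisection for $t_S$. □

*Proof of parts 1–3.* Part 2 follows from (1) and $\delta\le\xi^{-1/2}$. For the other parts, suppose that $k\ge4(1+\varepsilon)^2p/\varepsilon^2$. Then

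$$(1-\delta)^2\ge1-2\delta\ge1-\frac{\varepsilon}{1+\varepsilon}=\frac1{1+\varepsilon},$$

so the ratio in (1) is at most $1+\varepsilon$. The supposition holds in part 1 because $4(1+\varepsilon)^2\le16$, and in part 3 because $(1+\varepsilon)^2\le1+7\varepsilon$. In part 3 we also have $k\ge r$, so $\mathrm{OPT}_2(k)\le\mathrm{OPT}_2(r)$. □

Whitening is needed only for the analysis. Algorithm 1 states the procedure in the original coordinates.

> **Algorithm 1. Shifted determinant exchange**
>
> 1. If $b=1$, replace each row by $k$ copies. Compute $\pi$ as in Fact 2.1.
> 2. Set $\delta=\sqrt{p/k}$ and $\alpha=k\delta/(1-\delta)$. Choose any set $S$ of size $k$.
> 3. Find $t$ with $A_S-t\Sigma_\pi\succ0$ and $\operatorname{tr}\big((A_S-t\Sigma_\pi)^{-1}\Sigma_\pi\big)=\alpha$.
> 4. Compute $a_\ell=x_\ell^\top(A_S-t\Sigma_\pi)^{-1}x_\ell$ for every $\ell$.
> 5. If $\sum_{\ell\in S}a_\ell\ge\sqrt{kp}-\frac12$, output $S$. Otherwise exchange the lowest-scoring point in $S$ for the highest-scoring point outside $S$, and return to step 3.

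**Remark (precision).** Step 3 need not be exact. In whitened coordinates, $t_S\in[-1,2n]$ and $\|x_\ell\|^2\le2n$. Moreover, $t\le t_S$ holds exactly when $A_S-tI\succ0$ and $\operatorname{tr}(A_S-tI)^{-1}\le\alpha$. On that range, $x_\ell^\top(A_S-tI)^{-1}x_\ell$ is at most $2n\alpha$, and its derivative in $t$ lies in $[0,2n\alpha^2]$. So $O(\log n)$ bisection steps give every score to within $\zeta=1/(64nk^3)$.

Run the algorithm with these estimates, raising the stopping threshold for $\bar a$ by $\zeta$. At termination the true mean score is still at least $\delta-\frac1{2k}$. Before termination it is below $\delta-\frac1{2k}+2\zeta$, and the two selected scores are within $2\zeta$ of the true extremes. For the selected pair, the last product in (5) is therefore at least

$$1+\frac1{2k}-2\zeta-2\zeta(2+2n\alpha)\ge1+\frac1{4k}.$$

Inequality (5) holds for every pair with $a_i<1$, so the approximation ratio and the order of the number of exchanges are unchanged.

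## 4. Extension to the minimal budget

Lemmas 3.1 and 3.2 hold for every $\delta\in(0,1)$, provided $\alpha=k\delta/(1-\delta)$. A smaller $\delta$ sharpens the rounding bound and also covers $k=p$.

**Proposition 4.1.** *Let $n>k\ge p$, and let $\pi$ be feasible for (2) with $\Sigma_\pi\succ0$. Then some set $S\subseteq[n]$ of size $k$ satisfies*

$$A_S\succeq\Big(1-\sqrt{(p-1)/k}\Big)^2\,\Sigma_\pi.$$

*Proof.* Whiten, fix $\theta\in(0,1)$, and take $\delta=\sqrt{(p-1+\theta)/k}$. Let $S$ maximize $\Psi$. Lemma 3.2 forces $\bar a\ge\delta$, and Lemma 3.1 then gives

$$\lambda_{\min}(A_S)\ge\frac{k\delta-k\delta^2}{\alpha}=(1-\delta)^2.$$

There are finitely many sets, so we may let $\theta\to0$. □

Lau, Wang & Zhou (2025) obtain this constant with replacement, in polynomial time, and ask whether their interlacing method extends to selection without replacement. Proposition 4.1 shows, by a different method, that the existence bound does extend.

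## 5. Concluding remarks and open questions

The theorem of Allen-Zhu et al. reduces to two observations about the mean score of the current set. If it is large, so is the least eigenvalue. If it is small, one exchange increases the shifted determinant. Selection without replacement needs no separate argument: it enters through $\pi_\ell\le1$ in the averaging step of Lemma 3.2.

Two questions remain. Can the number of exchanges be reduced to $\tilde O(k)$, which would match the running time of the original algorithm? And can the exact constant of Proposition 4.1 be attained in polynomial time without replacement?
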